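\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Po}{\mathrm{Po}}

\begin{document}
\title{Linear Error Bounds for the Entropy of Sums of Locally Dependent Bernoulli Random Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The entropy of a finite sum of dependent Bernoulli random variables is compared with the entropy of the Poisson law with the same mean $\lambda$. Known bounds in terms of the Chen-Stein coefficients $b_1,b_2,b_3$ are at least of order $\eta\log(1/\eta)$, where $\eta$ is the Chen-Stein bound on the total variation distance. Under local dependence ($b_3=0$), the error is shown here to be at most $(3+|\log\lambda|)(b_1+b_2)/\max\{1,\lambda\}$, whatever the number of summands. The order of the factor $3+|\log\lambda|$ is optimal in general. It can be replaced by an absolute constant if $\lambda\ge2$, $e^{-\lambda/2}\le\eta\le\frac14$, and the neighborhoods of dependence satisfy a mild balance condition. A bound that allows $b_3>0$ is derived for $\eta\le\frac14$. For $\lambda\ge1$ and small $\eta$, it gives the exact order of the worst-case error when $b_3$ is replaced by its usual smaller variant $b_3'$.
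\end{abstract}

\begin{IEEEkeywords}
Chen-Stein method, entropy, local dependence, Poisson approximation, Stein kernel.
\end{IEEEkeywords}

\section{Introduction}

A count $W$ of rare and weakly dependent events is close in distribution to a Poisson random variable $Z$ with the same mean $\lambda$. The Chen-Stein method \cite{Chen}, in the form given by Arratia, Goldstein and Gordon \cite{AGG}, bounds their total variation distance by a number $\eta$ that is computed from three coefficients $b_1,b_2,b_3$. Sason \cite{Sason12} deduced a bound on $|H(Z)-H(W)|$ whose main term is of order $\eta\log(m/\eta)$, where $m$ is the number of summands.

The continuity bounds for the entropy on which this approach rests have since been sharpened. Maximal coupling and the local distance were used in \cite{Sason13}, and the alphabet size was replaced by a moment constraint in \cite{Winter}, \cite{BDJ} and \cite{BDJS}. These bounds contain the binary entropy of $\eta$, so they remain at least of order $\eta\log(1/\eta)$. For \emph{independent} summands with means $p_i$, Bobkov, Chistyakov and G\"otze \cite[Corollary~1.3]{BCG} obtained the linear bound $C\theta\log(2+\lambda)$ when $\theta=\lambda^{-1}\sum_i p_i^2\le\frac12$. For dependent summands, the relative entropy was bounded in \cite{KHJ} in terms of their joint entropy, and one-sided entropy comparisons under negative dependence appear in \cite{Daly}.

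This paper derives bounds that are linear in $b_1+b_2$ for dependent summands. The main tool is the discrete Stein kernel, or $w$-function, of Cacoullos and Papathanasiou \cite{CP}. Recovering a distribution from its kernel is a known device (see, e.g., \cite{NV}), and Stein kernels were linked to the relative entropy from a Gaussian law in \cite{NPS} and \cite{LNP} under additional regularity assumptions. The new points are an explicit entropy bound that needs only $\ell^1$ control of the kernel (Theorem~\ref{th:linear}), a refinement via a maximal inequality (Theorem~\ref{th:refined} and Corollary~\ref{cor:balanced}), and matching lower bounds (Theorem~\ref{th:lower}).

\section{Error Bounds for the Poisson Approximation of the Entropy}

Section~\ref{ss:back} recalls the known results, Section~\ref{ss:new} states the new bounds, and Section~\ref{ss:appl} illustrates them. The proofs are in Section~\ref{ss:proofs}. Logarithms are natural. The notation $x\lesssim y$ means that $x\le Cy$ for an absolute constant $C$, and $x\asymp y$ means that $x\lesssim y\lesssim x$.

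\subsection{Background}\label{ss:back}

Let $\{X_\alpha\}_{\alpha\in I}$ be Bernoulli random variables with means $p_\alpha>0$, where $m\triangleq|I|<\infty$. Let
\[
W\triangleq\sum_\alpha X_\alpha,\qquad \lambda\triangleq\E W,\qquad \Lambda\triangleq\max\{1,\lambda\},\qquad Z\sim\Po(\lambda).
\]
The probability mass functions of $W$ and $Z$ are denoted by $P$ and $\Pi$. For each $\alpha$, fix a neighborhood $B_\alpha\subseteq I$ that contains $\alpha$, and put $U_\alpha\triangleq\sum_{\beta\in B_\alpha}X_\beta$ and $V_\alpha\triangleq W-U_\alpha$. The Chen-Stein coefficients are
\begin{align*}
b_1&\triangleq\sum_\alpha p_\alpha\E U_\alpha, &
b_2&\triangleq\sum_\alpha\E[X_\alpha(U_\alpha-1)],\\
b_3&\triangleq\sum_\alpha\E\bigl|\E[X_\alpha-p_\alpha\mid (X_\beta)_{\beta\notin B_\alpha}]\bigr|, &
b_3'&\triangleq\sum_\alpha\E\bigl|\E[X_\alpha-p_\alpha\mid V_\alpha]\bigr|.
\end{align*}
Jensen's inequality gives $b_3'\le b_3$. Local dependence means that $b_3=0$.

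\begin{theorem}[{\cite[Theorem~1]{AGG}}]\label{th:AGG}
The total variation distance $\frac12\sum_k|P(k)-\Pi(k)|$ is at most
\[
\eta_0\triangleq(b_1+b_2)\frac{1-e^{-\lambda}}{\lambda}+b_3'\min\Bigl\{1,\frac{1.4}{\sqrt\lambda}\Bigr\}.
\]
\end{theorem}

Let $a(\lambda)$ be twice the last expression, with $b_3$ in place of $b_3'$.

\begin{theorem}[{\cite[Theorem~5]{Sason12}}]\label{th:Sason}
If $a(\lambda)\le\frac12$ and $\lambda\le m-1$, then
\[
|H(Z)-H(W)|\le a(\lambda)\log\frac{m+2}{a(\lambda)}+b(\lambda),
\]
where $b(\lambda)>0$ is an explicit term that accounts for the Poisson tail beyond $m$.
\end{theorem}

The following form of the Hardy-Littlewood maximal inequality \cite{HL} is also needed. For a non-negative sequence $z$ on the integers,
\begin{equation}\label{eq:HL}
\|z^*\|_2\le2\|z\|_2,\qquad z^*(j)\triangleq\sup_{u\ge1}\frac1u\sum_{k=j-u+1}^{j}z(k).
\end{equation}

\subsection{New Error Bounds}\label{ss:new}

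The first bound is explicit, and it needs no smallness condition.

\begin{theorem}\label{th:linear}
If $b_3'=0$ (in particular, if $b_3=0$), then for every $\lambda>0$
\begin{equation}\label{eq:linear}
-\frac{(\frac12+\log\Lambda)\,b_2}{\Lambda}\le H(Z)-H(W)\le\frac{(3+\log\Lambda)\,b_1+(2+|\log\lambda|)\,b_2}{\Lambda}.
\end{equation}
If also $b_1<\Lambda/2$, then the right-hand side bounds the relative entropy $D(P\|\Pi)$ as well.
\end{theorem}

The next bound applies whenever Theorem~\ref{th:Sason} does. It involves the quantities
\[
\omega_\beta\triangleq\sum_{\alpha:\,\beta\in B_\alpha}p_\alpha,\qquad
K\triangleq\frac1\lambda\sum_\alpha p_\alpha U_\alpha=\frac1\lambda\sum_\beta\omega_\beta X_\beta,\qquad
r\triangleq\E\bigl(K-\tfrac13\bigr)_+ .
\]
One always has $r\le\E K=b_1/\lambda$, and $r$ is much smaller when $K$ is concentrated around a small mean.

\begin{theorem}\label{th:refined}
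Let $\delta\ge(b_1+b_2)(1-e^{-\lambda})/\lambda$ and $\varepsilon\ge b_3'\min\{1,1.4/\sqrt\lambda\}$ satisfy $\eta\triangleq\delta+\varepsilon\le\frac14$. Put $L\triangleq\log(1/\eta)$ and
\begin{equation}\label{eq:ell}
\ell\triangleq\left|\log\frac{\lambda}{\max\{1,(\sqrt\lambda-\sqrt L)_+^2\}}\right|\le|\log\lambda|.
\end{equation}
Then
\begin{equation}\label{eq:refined}
|H(Z)-H(W)|\lesssim(1+\ell)\,\delta+r\log\Bigl(1+\frac\lambda L\Bigr)+\varepsilon\sqrt\Lambda\,\log\Bigl(1+\sqrt{L/\lambda}\Bigr).
\end{equation}
\end{theorem}

\begin{corollary}\label{cor:balanced}
Suppose that $\lambda\ge2$, $2e^{-\lambda/2}\le a(\lambda)\le\frac12$, and $\max_\beta\omega_\beta\le\sqrt\lambda/\log\lambda$. Then
\[
|H(Z)-H(W)|\lesssim\frac{b_1+b_2}{\lambda}+b_3\sqrt{\frac{\log(2/a(\lambda))}{\lambda}}.
\]
\end{corollary}

\begin{remark}
For $b_3=0$, the corollary bounds the entropy difference at the Chen-Stein rate itself. The balance condition is mild, since the $p_\beta$-weighted average of $\omega_\beta$ is $b_1/\lambda<0.3$. The lower bound on $a(\lambda)$ is automatic if $m\le e^{\lambda/2}$, because $b_1\ge\lambda^2/m$. For fixed $\lambda$ and arbitrary $b_3$, Theorem~\ref{th:refined} gives an error $O(\eta\log\log(1/\eta))$ as $\eta\to0$, uniformly in $m$.
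\end{remark}

For $\lambda\ge1$, each of the three factors in \eqref{eq:refined} is attained.

\begin{theorem}\label{th:lower}
There is an absolute constant $t_0\in(0,\frac14]$ with the following property. Let $\lambda\ge1$, $0<t\le t_0$, $L=\log(1/t)$, and let $\ell$ be given by \eqref{eq:ell}. Each of the following holds for some finite family with mean $\lambda$ and some choice of neighborhoods:
\begin{itemize}
\item[(a)] $b_3=0$, $b_1+b_2\le\lambda t$, and $H(Z)-H(W)\gtrsim t(1+\ell)$;
\item[(b)] $b_3'=0$, $b_1+b_2\le\lambda t$, and $H(Z)-H(W)\gtrsim t\log(1+\lambda/L)$;
\item[(c)] $a(\lambda)\le2t$, and $H(Z)-H(W)\gtrsim t\sqrt\lambda\log(1+\sqrt{L/\lambda})$.
\end{itemize}
Hence, by Theorem~\ref{th:refined}, the supremum of $|H(Z)-H(W)|$ over all families with mean $\lambda$ and $\eta_0\le t$ is, up to absolute constants,
\[
t\Bigl[1+\ell+\log(1+\lambda/L)+\sqrt\lambda\log\bigl(1+\sqrt{L/\lambda}\bigr)\Bigr].
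\]
Under the additional constraint $b_3'=0$, the same holds without the last term.
\end{theorem}

\begin{remark}
Part (a) with $t\le e^{-\lambda}$ has $\ell=\log\lambda$. Also, two identical summands with mean $\lambda/2$ and $B_\alpha=I$ give $b_1+b_2=\lambda^2+\lambda$ and $H(Z)-H(W)\sim\frac\lambda2\log\frac1\lambda$ as $\lambda\to0$. A factor of order $|\log\lambda|$ is therefore unavoidable in Theorem~\ref{th:linear} at both ends, even if $b_3=0$.
\end{remark}

\begin{remark}
The absolute constant in \eqref{eq:refined} is not computed here. The family in part (b) has $b_3'=0$ but $b_3>0$. We do not know whether the balance condition in Corollary~\ref{cor:balanced} can be dropped.
\end{remark}

\subsection{Some Applications}\label{ss:appl}

\begin{example}[independent summands]
With $B_\alpha=\{\alpha\}$, Theorem~\ref{th:linear} gives
\[
0\le H(Z)-H(W)\le\frac{3+\log\Lambda}{\Lambda}\sum_\alpha p_\alpha^2 .
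\]
This is a version of \cite[Corollary~1.3]{BCG} with an explicit constant and no restriction on the $p_\alpha$.
\end{example}

\begin{example}[random graphs]
As in \cite{AGG} and \cite{Sason12}, orient the edges of the cube $\{0,1\}^n$ independently and uniformly, and let $W$ count the vertices of out-degree $k$. Let $B_\alpha$ consist of the vertex $\alpha$ and its neighbors. Then $\lambda=\binom nk$, $b_3=0$ and, with $p=2^{-n}\lambda$,
\[
b_1/\lambda=(n+1)p,\qquad b_2/\lambda=4k(n-k)p/n .
\]
If $2\le k\le n-2$ and $a(\lambda)\le\frac12$, Corollary~\ref{cor:balanced} applies and gives $|H(Z)-H(W)|\lesssim np$. The bound in Theorem~\ref{th:Sason} is at least of order $n^2p$. Table~\ref{tab} compares the explicit bounds.
\end{example}

\begin{table}[h]
\caption{Upper bounds on $|H(Z)-H(W)|/H(Z)$ for the oriented cube}\label{tab}
\centering
\begin{tabular}{|c|c|c|c|c|}\hline
$n$&$k$&$H(Z)$ (nats)&From \cite{Sason12}&Theorem~\ref{th:linear}\\\hline
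30&27&5.573&$1.6\cdot10^{-3}$&$3.2\cdot10^{-4}$\\
50&48&4.974&$1.5\cdot10^{-9}$&$1.3\cdot10^{-10}$\\
100&95&10.487&$1.6\cdot10^{-19}$&$1.5\cdot10^{-20}$\\
100&70&30.740&$2.1\cdot10^{-2}$&$8.6\cdot10^{-3}$\\\hline
\end{tabular}
\end{table}

\subsection{Proofs}\label{ss:proofs}

\subsubsection{Preliminaries}
Write $\Delta f(k)\triangleq f(k+1)-f(k)$, $M\triangleq\lfloor\lambda\rfloor$, $\hat k\triangleq\max\{1,k-1\}$ and $x_\pm\triangleq\max\{\pm x,0\}$. For $x>1$ let $\Phi(x)\triangleq x\log x/(x-1)$, with $\Phi(1)=1$. Then $\Phi$ increases and $\Phi(x)-\log x$ decreases, so $\Phi(x)\le1+\log x$.

The function $\varphi(k)\triangleq\log(\Pi(M)/\Pi(k))$ is non-negative and convex, with $\Delta\varphi(k)=\log\frac{k+1}\lambda$, and
\begin{equation}\label{eq:dec}
H(Z)-H(W)=D(P\|\Pi)+\E\varphi(Z)-\E\varphi(W).
\end{equation}
Stirling's formula gives $\Pi(M)\asymp\Lambda^{-1/2}$. Summing $\Delta\varphi$, comparing with integrals, and using $(\sqrt x-\sqrt\lambda)^2\le x\log\frac x\lambda-x+\lambda\le(x-\lambda)^2/\lambda$ gives
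\begin{equation}\label{eq:phi}
\begin{aligned}
(\sqrt k-\sqrt\lambda)^2&\le\varphi(k)\le(k-M)^2/\lambda &&(k>M),\\
(\sqrt\lambda-\sqrt{k+1})^2&\le\varphi(k)\le(\lambda-k)^2/\lambda &&(k<M).
\end{aligned}
\end{equation}

For $k\ge0$, define
\[
T(k)\triangleq\E[(W-\lambda)\one\{W>k\}]=\E[(\lambda-W)\one\{W\le k\}],\qquad \rho(k)\triangleq\lambda P(k)-T(k).
\]
The ratio $T/P$ is the Stein kernel, and $\rho$ vanishes for the Poisson law. We have $\rho(0)=0$ and $\rho(k)=kP(k)-T(k-1)$ for $k\ge1$. The function $T$ is non-decreasing up to $M$ and non-increasing from $M$ on, and
\begin{equation}\label{eq:tail}
T(k)\ge(k+1-\lambda)\pr(W>k)\quad(k\ge M),\qquad T(k)\ge(\lambda-k)\pr(W\le k)\quad(k\le M).
\end{equation}

\begin{lemma}\label{le:rho}
For $k\ge1$, $\rho(k)=\mu_1(k)-\mu_2(k)-\mu_3(k)$, where
\begin{gather*}
\mu_1(k)\triangleq\sum_\alpha p_\alpha\pr(V_\alpha<k\le W),\qquad
\mu_2(k)\triangleq\sum_\alpha\pr(X_\alpha=1,\,V_\alpha<k<W),\\
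\mu_3(k)\triangleq\sum_\alpha\E[(X_\alpha-p_\alpha)\one\{V_\alpha\ge k\}].
\end{gather*}
These satisfy $\sum_k\mu_1(k)=b_1$, $\sum_k\mu_2(k)=b_2$ and $|\mu_3(k)|\le b_3'$. For bounded $g$,
\begin{equation}\label{eq:stein}
\bigl|\E[(W-\lambda)g(W)]-\lambda\E\Delta g(W)\bigr|\le(b_1+b_2)\|\Delta g\|_\infty+b_3'\|g\|_\infty .
\end{equation}
\end{lemma}

\begin{IEEEproof}
This is the usual Chen-Stein decomposition. We have
\[
T(k-1)=\sum_\alpha\E[(X_\alpha-p_\alpha)\one\{V_\alpha<k\le W\}]+\mu_3(k).
\]
Since $X_\alpha=1$ forces $V_\alpha<W$, the sum equals $kP(k)+\mu_2(k)-\mu_1(k)$. The three stated properties follow from the definitions. The difference in \eqref{eq:stein} equals $-\sum_{k\ge1}\rho(k)\Delta g(k)$, and
$\sum_{k\ge1}\mu_3(k)\Delta g(k)=\sum_\alpha\E[(X_\alpha-p_\alpha)g(V_\alpha+1)]$.
\end{IEEEproof}

\begin{lemma}\label{le:gamma}
There are numbers $\gamma(k)$, depending only on $k$ and $\lambda$, such that
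\begin{equation}\label{eq:gamma}
\E\varphi(Z)-\E\varphi(W)=\sum_{k\ge1}\rho(k)\gamma(k),\qquad
\frac{1}{2(\max\{k-1,\lambda\}+2)}\le\gamma(k)\le\frac{\frac12+(\log(\lambda/\hat k))_+}{\Lambda}.
\end{equation}
The identity holds for every law $P$ with mean $\lambda$ for which $P/\Pi$ is bounded.
\end{lemma}

\begin{IEEEproof}
We use the interpolation of Barbour \cite{Barbour}. Let $Z_{k,u}$ be the sum of independent $\mathrm{Bin}(k,u)$ and $\Po(\lambda(1-u))$ variables, and let $G(k)\triangleq\int_0^1\E\Delta\varphi(Z_{k,u})\,du$. Integration of
\[
\tfrac{d}{du}\E\varphi(Z_{k,u})=k\,\E\Delta\varphi(Z_{k-1,u})-\lambda\,\E\Delta\varphi(Z_{k,u})
\]
gives $\varphi(k)-\E\varphi(Z)=kG(k-1)-\lambda G(k)$. Since $(k+1)P(k+1)-\lambda P(k)=\Delta\rho(k)$, summation by parts yields the identity with
\[
\gamma(k)=G(k)-G(k-1)=\int_0^1u\,\E\log\Bigl(1+\frac1{Z_{k-1,u}+1}\Bigr)du .
\]
Put $v(u)\triangleq\E Z_{k-1,u}=(k-1)u+\lambda(1-u)$. By Jensen's inequality, the expectation is at least $1/(v(u)+2)$, which gives the lower bound. It is at most
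\[
\E\frac1{Z_{k-1,u}+1}=\int_0^1\E(1-x)^{Z_{k-1,u}}dx\le\int_0^1e^{-xv(u)}dx\le\min\{1,1/v(u)\}.
\]
This proves the upper bound if $\lambda<1$ or $k-1\ge\lambda$. Otherwise, $\min\{1,1/v\}\ge1/\lambda$ and its integral is at most $(1+\log(\lambda/\hat k))/\lambda$. The factor $u$ lowers this integral by at least $1/(2\lambda)$.
\end{IEEEproof}

\subsubsection{Proof of Theorem~\ref{th:linear}}
Here $\sum\rho_+\le b_1$ and $\sum\rho_-\le b_2$. The lower bound follows from \eqref{eq:dec} and \eqref{eq:gamma}. If $b_1\ge\Lambda/2$, the upper bound follows from the standard estimate
$H(Z)\le\frac12\log(2\pi e(\lambda+\frac1{12}))\le\frac12(3+\log\Lambda)$.
Assume from now on that $b_1<\Lambda/2$. Define
\[
h(k)\triangleq\frac{T(k)}{\lambda\Pi(k)},\qquad
Q(k)\triangleq P(k)-\frac{\rho(k)}{\max\{k,\lambda\}}=
\begin{cases}T(k)/\lambda=\Pi(k)h(k),&k\le M,\\ T(k-1)/k=\Pi(k)h(k-1),&k>M.\end{cases}
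\]
We split $D(P\|\Pi)$ into $\sum P\log(Q/\Pi)$ and $\sum P\log(P/Q)$. The two expressions for $\rho$ give
\begin{equation}\label{eq:rec}
k\lambda\Pi(k)\,[h(k)-h(k-1)]=kT(k)-\lambda T(k-1)=(\lambda-k)\rho(k).
\end{equation}

\emph{Step 1: the value of $h(M)$.} Expand $h$ about $M$ by \eqref{eq:rec}, substitute in $\sum_kQ(k)$, and use $\sum_kP(k)=1$. This gives
\[
1-h(M)=\sum_{k>M}\frac{\rho(k)}k\Bigl[1-\frac{(k-\lambda)\pr(Z>k)}{\lambda\Pi(k)}\Bigr]
+\sum_{k=1}^M\frac{\rho(k)}\lambda\Bigl[1-\frac{(\lambda-k)\pr(Z<k)}{k\Pi(k)}\Bigr].
\]
The brackets lie in $[0,1]$, by \eqref{eq:tail} applied to $Z$. Hence
\begin{equation}\label{eq:hM}
\tfrac12<1-b_1/\Lambda\le h(M)\le1+b_2/\Lambda .
\end{equation}
Together with \eqref{eq:tail}, this shows that $Q>0$ on the support of $P$.

\emph{Step 2: comparison of $Q$ with $\Pi$.} By telescoping,
\[
\sum_kP(k)\log\frac{Q(k)}{\Pi(k)}=\log h(M)+\sum_{k>M}\pr(W>k)\log\frac{h(k)}{h(k-1)}+\sum_{k=1}^M\pr(W<k)\log\frac{h(k-1)}{h(k)},
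\]
where terms of zero probability are omitted. Only terms whose ratio $x$ exceeds 1 need to be bounded. Let
\[
w(k)\triangleq\int_0^1\frac{du}{ku+\lambda(1-u)},
\]
which equals $\log(k/\lambda)/(k-\lambda)$ for $k\ne\lambda$.

For $k>M$, we have $x=kT(k)/(\lambda T(k-1))\le k/\lambda$, and \eqref{eq:rec} reads $(k-\lambda)\rho_-(k)=kT(k)(1-1/x)$. By \eqref{eq:tail}, the term is at most
\[
\frac{T(k)\log x}{k-\lambda}=\frac{\rho_-(k)\Phi(x)}k\le\rho_-(k)w(k).
\]
For $k\le M$, we have $x=\lambda T(k-1)/(kT(k))\le\lambda/k$ and $(\lambda-k)\rho_-(k)=\lambda T(k-1)(1-1/x)$. The term is then at most $\rho_-(k)\Phi(x)/\lambda\le\rho_-(k)w(k)$. Since $w(k)\le w(1)\le(1+|\log\lambda|)/\Lambda$, it follows from \eqref{eq:hM} that
\begin{equation}\label{eq:QPi}
\sum_kP(k)\log\frac{Q(k)}{\Pi(k)}\le\frac{(2+|\log\lambda|)\,b_2}{\Lambda}.
\end{equation}

\emph{Step 3: comparison of $P$ with $Q$.} Put $t_k\triangleq P(k)/Q(k)$. If $\rho(k)>0$, then $P(k)\log t_k=(P(k)-Q(k))\Phi(t_k)$. Therefore
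\begin{equation}\label{eq:PQ}
\sum_kP(k)\log t_k+\sum_{k\ge1}\rho_+(k)\gamma(k)\le\frac1\Lambda\sum_{k:\,\rho(k)>0}\rho(k)\,[\Phi(t_k)+\Lambda\gamma(k)].
\end{equation}
We check that the bracket is at most $3+\log\Lambda$ for every such $k$.
\begin{itemize}
\item If $k\ge M+2$, then $t_k\le k/(k-\lambda)\le2\Lambda$ by \eqref{eq:tail}. The bracket is at most $\frac32+\log(2\Lambda)$.
\item If $1\le k\le M-1$, then $t_k\le\lambda/(\lambda-k)\le k+1\le3\hat k$. The bracket is at most $\frac32+\log(3\lambda)$.
\item If $k\in\{M,M+1\}$, then $Q(k)=h(M)\Pi(k)$. For $\lambda<1$ we have $k=1$ and $P(1)\le\lambda$, so $t_1\le2e<7$. For $\lambda\ge1$, \eqref{eq:hM} and $P(k)-Q(k)\le b_1/\Lambda$ give $t_k\le1+1/\Pi(M+1)$. Now $\Pi(M+1)$ increases with $\lambda\in[M,M+1)$, and $M!\le e\sqrt M(M/e)^M$. Hence $t_k\le1+e(M+1)/\sqrt M\le7\hat k$. In both cases the bracket is at most $\Phi(7)+\frac12+\log\Lambda$, and $\Phi(7)<2.3$.
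\end{itemize}
Adding \eqref{eq:QPi} and \eqref{eq:PQ} bounds $D(P\|\Pi)+\sum\rho_+\gamma$ by the right-hand side of \eqref{eq:linear}. In view of \eqref{eq:dec} and \eqref{eq:gamma}, both claims follow. \hfill$\blacksquare$

\subsubsection{Proof of Theorem~\ref{th:refined}}
Put
\[
s\triangleq\min\{1,\sqrt{L/\Lambda}\},\qquad S\triangleq\log(1+\sqrt{L/\lambda}),\qquad A\triangleq2+\ell .
\]
Then $L>1$, $\Lambda^{-1/2}\le s\lesssim S$, $b_1+b_2\lesssim\Lambda\delta$ and $b_3'\le\varepsilon\sqrt\Lambda$. Also $A\lesssim\sqrt\Lambda S$. Indeed, $\sqrt\Lambda S\ge\log2$ always; if $\lambda<1$, then $\ell\le2S$; if $\lambda\ge4L$, then $\ell\le\log4$; and otherwise $S\ge\log\frac32$ and $\ell\le\log\lambda$. It is therefore enough to bound the error by a constant times
\[
\mathcal E+r\log(1+\lambda/L),\qquad\text{where }\ \mathcal E\triangleq A\eta+\varepsilon\sqrt\Lambda S .
\]

\emph{Step 1: truncation of $\varphi$.} Let $L'\triangleq L-\frac12\log\min\{L,\Lambda\}\in[L/2,L]$ and $c\triangleq\Pi(M)e^{-L'}\asymp\eta s$. Let $[k_-,k_+]$ be the integer interval on which $\varphi\le L'$. By \eqref{eq:phi},
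\begin{equation}\label{eq:window}
k_+\le(\sqrt\lambda+\sqrt L)^2,\qquad k_-+1\ge(\sqrt\lambda-\sqrt L)_+^2 .
\end{equation}
Thus $k_++1$ and $k_--1$ lie within $2\sqrt{\lambda L}+L+2\le5L/s$ of $M$. By convexity, $|\Delta\varphi(k)|\ge s/10$ for $k\ge k_+$ and for $0\le k<k_-$. Define
\begin{gather*}
\nu(k)\triangleq\tfrac s{10}\bigl[(k-k_+-1)_++(k_--1-k)_+\bigr],\\
f_0\triangleq\min\{\varphi,L'\},\qquad f_1\triangleq f_0+\nu\le\varphi,\qquad q\triangleq\Pi(M)e^{-f_0}=\max\{\Pi,c\}.
\end{gather*}
Outside $[k_-,k_+]$ we have $\Pi\le\Pi(M)e^{-f_1}=ce^{-\nu}$ and $\Pi\log(c/\Pi)\le\sqrt{c\Pi}\le ce^{-\nu/2}$. These geometric tails sum to $O(c/s)=O(\eta)$. Hence $\sum\Pi(M)e^{-f_1}\le1+O(\eta)$ and $\E(\varphi-f_0)(Z)\lesssim\eta$. The first estimate with Gibbs' inequality, and the second directly, give
\begin{align}
H(W)-H(Z)&\le\E f_1(W)-\E f_1(Z)+O(\eta),\label{eq:up}\\
H(Z)-H(W)&\le\E f_0(Z)-\E f_0(W)+J+O(\eta),\qquad J\triangleq\sum_kP(k)\log\frac{P(k)}{q(k)}.\label{eq:down}
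\end{align}

\emph{Step 2: the linear terms.} Let $f\in\{f_0,f_1\}$. Then $f(M)=0$, and $\Delta f$ lies between $0$ and $\Delta\varphi$. By \eqref{eq:window},
\begin{equation}\label{eq:slopes}
\Delta f(k)\le\log\frac{k_++1}\lambda\le4S\quad(k\ge M),\qquad
|\Delta f_0(k)|\le\log\frac\lambda{\max\{1,k_-\}}\le\ell+1\quad(k<M).
\end{equation}
The bound $\ell+1$ also holds for $f_1$, whose additional slope is $s/10$. It follows that
\begin{equation}\label{eq:slope2}
|\Delta f(k)|\le A\,|k+1-\lambda|/\Lambda\qquad(k\ge0).
\end{equation}
For $k\ge M$, this holds because $w(k+1)\le1/\lambda$ if $\lambda\ge1$, and $w(k+1)\le1+\ell$ if $\lambda<1$. For $k<M$, apply $\min\{x,y\}\le(1+y)(1-e^{-x})$ with $x=\log\frac\lambda{k+1}$ and $y=\ell+1$.

Write $f(k)=(k-\lambda)g(k)$, with $g(M)=0$. Then
\[
\Delta g(k)=\frac{\Delta f(k)-g(k)}{k+1-\lambda}\quad(k\ge M),\qquad
\Delta g(k)=\frac{\Delta f(k)-g(k+1)}{k-\lambda}\quad(k<M).
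\]
In each numerator the two terms have the same sign. By \eqref{eq:slope2} and its sums, each is at most $A/\Lambda$ times the denominator in absolute value. So $\|\Delta g\|_\infty\le A/\Lambda$.

For $k>M$, we have $f(k)\le(M+1-\lambda)A/\Lambda+4S(k-M-1)$. For $k<M$, \eqref{eq:phi} gives $f(k)\le\min\{\varphi(k),L\}+\nu(k)\le2s(\lambda-k)$. So $\|g\|_\infty\lesssim S+A/\Lambda$. Since $\E f(Z)=\lambda\E\Delta g(Z)$, \eqref{eq:stein} and Theorem~\ref{th:AGG} yield
\begin{equation}\label{eq:lin}
|\E f(W)-\E f(Z)|\le(2\lambda\eta+b_1+b_2)\|\Delta g\|_\infty+b_3'\|g\|_\infty\lesssim\mathcal E .
\end{equation}

It remains to bound $J$. By Theorem~\ref{th:AGG}, $\sum(P-q)_+\le\eta$. Hence
\begin{equation}\label{eq:J}
J\le\eta+\sum_{P>q}(P-q)\log\frac Pq,\qquad \frac Pq\le1+\frac\eta c\lesssim\frac1s .
\end{equation}
This finishes the proof if $s>\frac14$. Assume that $s\le\frac14$, so that $\lambda=L/s^2$.

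\emph{Step 3: a pointwise bound on $P$.} Now $k_-\ge\lambda(1-2s)$, and \eqref{eq:slopes} gives $|\Delta\log q|\le4s$. Let $N\triangleq\lfloor1/(8s)\rfloor+1\asymp1/s$. Then
\begin{equation}\label{eq:slow}
q(j)\le e^{1/2}q(k)\qquad\text{if }|j-k|<N .
\end{equation}
If $|k-M|\ge N$, average $T=\lambda P-\rho$ over the $N$ consecutive integers that start at $k$ and run towards $M$. The monotonicity of $T$, Lemma~\ref{le:rho} and $q\ge c\asymp\eta s$ give
\[
T(k)\le\lambda e^{1/2}q(k)+(\lambda\eta+b_2)/N+b_3'\lesssim\lambda q(k).
\]
If $|k-M|<N$, then $T(k)\le T(M)\le T(M+N)+N\lesssim\sqrt\lambda\lesssim\lambda q(k)$. Consequently, $P\le O(q)+\mu_1/\lambda$ everywhere.

Let $\xi\triangleq\min\{1,1/(3K)\}$, with $\xi=1$ if $K=0$. For $0\le k\le j$ and $P(j)>0$, put
\[
\Psi(j,k)\triangleq\frac1\lambda\sum_\alpha p_\alpha\,\E\bigl[\xi\,\one\{j-k<U_\alpha\le N\}\mid W=j\bigr],
\]
and put $\Psi(j,k)=0$ otherwise. Define $(\Psi x)(k)\triangleq\sum_jx(j)\Psi(j,k)$ and $\kappa(j)\triangleq\sum_k\Psi(j,k)$. Since $\kappa(j)\le\E[\xi K\mid W=j]$, we have $\kappa\le\frac13$ and $\sum\kappa P\le b_1/\lambda\lesssim\delta$.

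Split $\mu_1/\lambda$ into three parts. The part weighted by $1-\xi$ is a non-negative sequence $R$ of total mass $\E[(1-\xi)K]=r$. The part weighted by $\xi\one\{U_\alpha>N\}$ is pointwise at most $b_1/(\lambda N)\lesssim c$, by Markov's inequality. The rest is $\Psi P$. Thus, for an absolute constant $C_1\ge1$,
\begin{equation}\label{eq:self}
P\le C_1q+\Psi P+R .
\end{equation}

\emph{Step 4: contraction.} The operator $\Psi$ has norm at most $\frac13$ on $\ell^1$. It also contracts the norm $\|x\|_q\triangleq(\sum x^2/q)^{1/2}$, as we now show. Each row $\Psi(j,\cdot)$ is $\kappa(j)$ times a mixture of uniform distributions on intervals $(j-u,j]$ with $u\le N$. For $x,z\ge0$, \eqref{eq:slow} and \eqref{eq:HL} therefore give
\[
\sum_k\frac{(\Psi x)(k)\,z(k)}{\sqrt{q(k)}}\le e^{1/4}\sum_j\frac{\kappa(j)x(j)\,z^*(j)}{\sqrt{q(j)}}\le2e^{1/4}\|\kappa x\|_q\|z\|_2 .
\]
Hence $\|\Psi x\|_q\le2e^{1/4}\|\kappa x\|_q\le0.9\|x\|_q$.

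Let $x_0\triangleq\min\{P,C_1q\}$ and $y\triangleq P-x_0$. By \eqref{eq:self}, $y\le\Psi y+\Psi x_0+R$. Iteration gives $y\le y_1+y_2$, where $y_1\triangleq\sum_{n\ge1}\Psi^nx_0$ and $y_2\triangleq\sum_{n\ge0}\Psi^nR$ satisfy
\[
\|y_1\|_q^2\lesssim\|\kappa x_0\|_q^2\le C_1\sum\kappa P\lesssim\delta,\qquad\|y_2\|_1\le\tfrac32r .
\]
Wherever $P>q$,
\[
(P-q)\log(P/q)\le(1+\log C_1)(P-q)+y\log(1+y/q).
\]
If $y\le2y_1$, the last term is at most $4y_1^2/q$. Otherwise $y\le2y_2$, and by \eqref{eq:J} this term is $O(y_2\log(1/s))$. Summation gives $J\lesssim\eta+r\log(\lambda/L)$. With \eqref{eq:up}, \eqref{eq:down} and \eqref{eq:lin}, this proves \eqref{eq:refined}. \hfill$\blacksquare$

\subsubsection{Proof of Corollary~\ref{cor:balanced}}
Apply Theorem~\ref{th:refined} with $\delta$ and $\varepsilon$ equal to the two terms of $a(\lambda)/2$. Then $L\le\lambda/2$, so $\ell\lesssim1$. Only the term with $r$ needs attention.

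Let $\omega\triangleq\max_\beta\omega_\beta$ and $\psi(x)\triangleq\min\{(x-\E K)_+,1\}$. Since $\E K\le1/(4(1-e^{-2}))<0.3$, we have $r\le30\,\E[(K-\E K)\psi(K)]$. Let $K_\beta$ be the sum $\lambda^{-1}\sum_\alpha\omega_\alpha X_\alpha$ restricted to $\alpha\notin B_\beta$. As $\psi$ is non-decreasing, 1-Lipschitz and bounded by 1,
\begin{align*}
\E[(K-\E K)\psi(K)]&=\frac1\lambda\sum_\beta\omega_\beta\,\E[(X_\beta-p_\beta)\psi(K)]\\
&\le\frac1\lambda\sum_\beta\omega_\beta\,\E[X_\beta(K-K_\beta)]+\frac{\omega b_3}\lambda
\le\frac{\omega b_1+\omega^2b_2}{\lambda^2}+\frac{\omega b_3}\lambda .
\end{align*}
Since $\omega\le\sqrt\lambda/\log\lambda$, it follows that $r\log(1+\lambda)\lesssim(b_1+b_2)/\lambda+b_3/\sqrt\lambda$. \hfill$\blacksquare$

\subsubsection{Proof of Theorem~\ref{th:lower}}
In parts (a) and (b), let $\zeta\triangleq t/5$ and $\lambda_0\triangleq\lambda-\zeta$; in part (c), let $\lambda_0\triangleq\lambda$. Let $Z_0\sim\Pi_0\triangleq\Po(\lambda_0)$, so that $H(Z_0)\le H(Z)$. The main constructions use indicators $X_1,\ldots,X_n$ with mean $p=\lambda_0/n$ and sum $Y$. The resulting laws of $W$ are bounded by a multiple of $\Pi_0$, uniformly for large $n$. Their entropies therefore converge, and it suffices to estimate the limit as $n\to\infty$.

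\emph{Part (a).} First take $W\sim\mathrm{Bin}(m,\lambda/m)$ with $m=\lceil\lambda/t\rceil$ and $B_\alpha=\{\alpha\}$. Then $b_1/\lambda\in[t/2,t]$, and $\rho/b_1$ is the law of $1+\mathrm{Bin}(m-1,\lambda/m)$. By \eqref{eq:dec}, \eqref{eq:gamma} and Jensen's inequality,
\[
H(Z)-H(W)\ge b_1/(4\lambda+4)\ge t/16 .
\]
This proves (a) if $\ell<8$. It also proves (b) if $\lambda/L$ is bounded by an absolute constant.

Let $\ell\ge8$ and $k\triangleq\lceil(\lambda-L)_+\rceil$. Then
\[
k+1\le2\sqrt\lambda(\sqrt\lambda-\sqrt L)_++2\le4\lambda e^{-\ell/2}\le\lambda_0/e,
\]
so $\Pi_0(k)\ge e^{k-\lambda}\ge t>\zeta$. Take $X_1,\ldots,X_n$ independent. Let $X_0$ be $\one\{Y=k\}$ times an independent coin, chosen so that $\E X_0=\zeta$. With $B_0=I$ and $B_i=\{0,i\}$, we get $b_3=0$ and $b_1+b_2\le\lambda(p+4\zeta)\le\lambda t$ for large $n$. The limit law of $W$ is $\Pi_0$ with mass $\zeta$ moved from $k$ to $k+1$. Gibbs' inequality gives
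\[
H(Z_0)-H(W)\ge\zeta\log\frac{\lambda_0}{k+1}\ge\zeta\Bigl(\frac\ell2-\log5\Bigr)\ge\frac{\zeta\ell}4 .
\]

\emph{A construction for (b) and (c).} Let $\mathsf B$ be the mass function of $\mathrm{Bin}(n,p)$, and put
\[
(\mathcal Dx)(v)\triangleq p(n-v)x(v)-(1-p)(v+1)x(v+1),\qquad
c_j(k)\triangleq\frac{\mathsf B(k)\bigl[\one\{k\le j\}-\sum_{i\le j}\mathsf B(i)\bigr]}{p(n-j)\mathsf B(j)} .
\]
Then $\mathcal D\mathsf B=0$, $\mathcal Dc_j=\one_{\{j\}}$ and $\sum_kc_j(k)=0$. Suppose that, on some event $F$, the sum $Y$ has mass function $x$ and the $Y$ ones are placed uniformly. Then, for every $i$,
\begin{equation}\label{eq:exch}
n\,\E[(p-X_i)\one\{Y-X_i=v\}\one_F]=(\mathcal Dx)(v).
\end{equation}

\emph{Part (b).} We may assume that $\lambda/L$ exceeds a large absolute constant. Let $j$ be the largest integer with $2\zeta(j-\lambda_0)\le\lambda_0\Pi_0(j)$; then $j>\lambda_0$. Either $j-\lambda_0\le\sqrt{\lambda_0}$ or $\Pi_0(j)\ge2\zeta/\sqrt{\lambda_0}$, so \eqref{eq:phi} gives $j-\lambda_0\lesssim\sqrt{\lambda L}$. Hence $j+1\le2\lambda_0$ and, by the maximality of $j$,
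\begin{equation}\label{eq:atom}
\zeta/\Pi_0(j+1)\gtrsim\sqrt{\lambda/L}.
\end{equation}
Let $Y=j$ on an event $E$ of probability $\zeta$. Off $E$, let $Y$ have the mass function $(1-\zeta)\mathsf B+\zeta(j-\lambda_0)c_j$, which is non-negative for large $n$. In both cases, place the ones uniformly. For each $j$-element set $\sigma\subseteq\{1,\ldots,n\}$, add the indicator $X_\sigma$ of the event that $E$ occurs and the ones occupy $\sigma$. Then $W=Y+\one_E$. Take $B_\sigma=I$ and $B_i=\{i\}\cup\{\sigma:i\notin\sigma\}$.

On $E$ we have $V_i=j$, and off $E$ we have $V_i=Y-X_i$. By \eqref{eq:exch},
\[
n\,\E[(p-X_i)\one\{V_i=v\}]=[\zeta(\lambda_0-j)+\zeta(j-\lambda_0)]\,\one\{v=j\}=0 .
\]
Thus $\E X_i=p$, $\E W=\lambda$ and $b_3'=0$. Also $b_1\le\lambda(p+2\zeta)$ and $b_2=\zeta j$, so $b_1+b_2\le\lambda t$ for large $n$.

The limit law of $Y$ has mean $\lambda_0$. By \eqref{eq:tail} for $Z_0$, it is at most $\Pi_0$ except at $j$. Subtracting from the convex function $-\log\Pi_0$ a supporting line at $j$ shows that $-\E\log\Pi_0(Y)\le H(Z_0)$. Passing from $Y$ to $W$ adds $\zeta\log\frac{j+1}{\lambda_0}\le\zeta\log2$ to this expectation. Since $P(j+1)\ge\zeta$, \eqref{eq:atom} gives
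\[
H(Z_0)-H(W)\ge D(P\|\Pi_0)-\zeta\log2\ge\zeta\Bigl[\log\frac\zeta{\Pi_0(j+1)}-1-\log2\Bigr]\gtrsim t\log\Bigl(1+\frac\lambda L\Bigr).
\]

\emph{Part (c).} Let $\tau\triangleq t\sqrt\lambda/3$, and let $j$ be the largest integer with $\lambda\Pi(j)\ge3\tau$. If $t_0$ is small, then $j\ge M$ and $\varphi(j+1)\ge L/2$, so \eqref{eq:phi} gives $j-M\ge\frac12\sqrt{\lambda L}$. Let $W=Y$ have the law $\mathsf B+\tau(c_j-c_M)$, which is non-negative for large $n$. Place the ones uniformly, and take $B_i=\{i\}$. By \eqref{eq:exch} and exchangeability, $\E X_i=p$, $b_1=\lambda p$, $b_2=0$ and $b_3=2\tau$. Thus $a(\lambda)\le2t$ for large $n$.

In the limit, $\rho(k)=\tau\one\{M<k\le j\}$. By \eqref{eq:dec} and \eqref{eq:gamma},
\[
H(Z)-H(W)\ge\frac\tau2\sum_{k=M+1}^j\frac1{k+2}\ge\frac\tau2\log\frac{j+3}{M+3}\gtrsim t\sqrt\lambda\log\bigl(1+\sqrt{L/\lambda}\bigr).
\]
The final assertions follow from Theorem~\ref{th:refined} with $\delta+\varepsilon=t$, since $r\le b_1/\lambda\lesssim\delta$ for $\lambda\ge1$, and one may take $\varepsilon=0$ when $b_3'=0$. \hfill$\blacksquare$

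\end{document}
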